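# THE MINIMAX LABEL COST OF CERTIFYING A SHARED THRESHOLD ACROSS GROUPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A selective predictor that serves $K$ groups with one confidence threshold must be certified in every group. With $M$ candidate thresholds and non-monotone risk, the SPARC certificate does so with a Bonferroni correction over $KM$ pairs. We determine how much of this correction is necessary. We assume known input distributions, passive sampling within adaptively chosen groups, and a known bound $\sigma^2$ on the mean squared error of an imputed loss. Let $\gamma$ be the margin of the centered loss and $m=\min(M,1/\gamma)$. For risk level $\alpha$ with $\sigma^2\le\alpha\le1/2$, margin $\gamma\le\min(\sigma^2,\alpha^2)/64$ and error probability $\delta\le1/10$, the minimax number of labels is, up to absolute constants,

$$K\left[\frac{\sigma^2}{\gamma^2}\log\frac{\min(K,\log 3m)}{\delta}+\frac1\gamma\log\frac{\min(K,m)}{\delta}\right].$$

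The cost per group therefore stays bounded as $K$ and $M$ grow. For fixed $\sigma,\alpha,\delta$ and $K,M\ge1/\gamma$, it is $\Theta(\gamma^{-2}\log\log(1/\gamma))$. The lower bound on the first term also holds for active queries. In the same parameter range, a factor $\log K$ is unavoidable if group sample sizes are fixed in advance, or if each group selects its own threshold from two or more candidates.

## 1 INTRODUCTION

Risk-controlling calibration selects a confidence threshold whose error rate on accepted inputs is at most $\alpha$ with high probability (Angelopoulos et al., 2025). When the guarantee must hold in each of $K$ groups, the groups compete for labels. SPARC (Anonymous, 2027) treats this as sequential allocation. It maintains a confidence sequence for every group and threshold, allows non-monotone risk, and returns either group-specific thresholds or one shared threshold.

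Its analysis leaves two gaps. Write $\gamma$ for the acceptance rate times the risk margin, and $\kappa=\sigma^2/\gamma^2+1/\gamma$. Applying its Theorem 2 to every group gives a budget of order $K\kappa\log(KM\kappa/\delta)$. Its lower bounds contain neither the multiplicity factor $\log(KM)$ nor the range term $1/\gamma$. A uniform confidence band for each risk curve reduces the factor to $\log(K/\delta)$, but it still requires all $K$ bands to be correct at once.

A shared threshold needs less. For a given candidate, an intersection–union test checks all groups without a correction (Berger, 1982). The difficulty is to find the candidate. Different groups may rule out different parts of the grid, and with a bounded number of labels per group, a constant fraction of the estimated curves will be wrong.

**Approach.** STAR (Shared-Threshold Adaptive Risk certification) exploits the fact that acceptance regions are nested. A random subset of groups first removes thresholds that are unsafe for many groups. A pilot sample then compresses each risk curve into a few classes of thresholds. These classes determine where further labels are needed as a pointer moves toward more conservative thresholds. A separate betting test checks the resulting candidate.

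**Contributions.** All results assume known input distributions, and the lower bounds assume the parameter range (2) below.

- We give a certifier that is valid on every instance and whose cost per group is bounded uniformly in $K$ and $M$ (Theorems 1–2). An anytime version does not need the margin (Corollary 1).
- We prove a matching lower bound for passive sampling (Theorem 3). The variance term carries an iterated logarithm, even with active queries. The range term carries a full logarithm.
- We show that group-specific thresholds cost $\Theta(K\kappa\log(K/\delta))$ labels for every $M\ge2$, and that fixed group sample sizes cost at least this much even for a shared threshold (Theorem 4).

Table 1: Labels per group for fixed $\sigma^2\le\alpha\le1/2$, fixed $\delta\le1/10$, small $\gamma$ and $K,M\ge1/\gamma$.

| Setting | Labels per group | Source |
|---|---|---|
| SPARC-EB, either kind of threshold | $O(\gamma^{-2}\log(KM))$ | Anonymous (2027) |
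| Group-specific thresholds | $\Theta(\gamma^{-2}\log K)$ | Theorem 4(a) |
| Shared threshold, fixed sample sizes | $\Omega(\gamma^{-2}\log K)$ | Theorem 4(b) |
| Shared threshold, adaptive allocation | $\Theta(\gamma^{-2}\log\log(1/\gamma))$ | Theorems 2–3 |

## 2 PROBLEM SETUP

**Selective prediction.** Group $g\in[K]$ has input law $P_g$, and each input $X$ has a costly loss $L\in[0,1]$. A score $s$ and thresholds $\tau_1>\dots>\tau_M$ define $A_j=\mathbf 1\{s(X)\ge\tau_j\}$. Larger indices accept more inputs, and index $0$ denotes full abstention. Let $c_g(j)=\mathbb E_gA_j>0$, $R_g(j)=\mathbb E_g[L\mid A_j=1]$ and

$$\mu_g(j)=\mathbb E_g[(L-\alpha)A_j]=c_g(j)\,(R_g(j)-\alpha).$$

Index $j$ is *safe* for $g$ if $\mu_g(j)\le0$, and it has *margin* $\gamma$ for $g$ if $\mu_g(j)\le-\gamma$. Abstention is always safe. We make no monotonicity assumption.

**Auxiliary information.** An imputer supplies $\tilde L=\tilde\ell(X)\in[0,1]$ at no cost. A *design* consists of the input laws, score, thresholds and imputer. The design is known, which corresponds to unlimited unlabeled data. With $D=L-\tilde L$ and the known quantity $\nu_g(j)=\mathbb E_g[(\tilde L-\alpha)A_j]$, we have $\mu_g(j)=\mathbb E_g[DA_j]+\nu_g(j)$.

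An *instance* specifies the conditional law of $L$ given $X$ in each group. It is *$\sigma$-accurate* if $\mathbb E_gD^2\le\sigma^2$ for all $g$. Every instance is $1$-accurate.

**Certifiers and label budget.** In each round, a *passive* certifier chooses a group from the history and observes a fresh pair $(X,L)$ from it. An *active* certifier may also choose $X$. Both know $\sigma$ and $\gamma$. Let $j^\star$ be the largest index with margin $\gamma$ for all groups, or $0$ if there is none. A certifier that returns a shared index $\hat\jmath$ is

- *valid* if, on every instance, $\hat\jmath$ is safe for all groups with probability at least $1-\delta$;
- *powerful* if, on every $\sigma$-accurate instance, $\hat\jmath\ge j^\star$ with probability at least $1-\delta$.

Let $B_{\rm sh}$ be the smallest $B$ such that every design admits a valid, powerful, passive certifier using at most $B$ labels. Define $B_{\rm gr}$ in the same way for certifiers that return one index per group. There, validity requires every index to be safe for its group. Power requires every index to be at least the largest one with margin $\gamma$ for that group. Both requirements are simultaneous over groups.

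**Notation.** Throughout, $\sigma,\gamma\in(0,1]$ and $\delta\le1/10$. Logarithms are natural unless a base is shown, $a\wedge b=\min(a,b)$, and $c,C$ are positive absolute constants. Put $m=M\wedge\gamma^{-1}$, $\kappa=\sigma^2/\gamma^2+1/\gamma$ and

$$\Psi=\frac{\sigma^2}{\gamma^2}\log\frac{K\wedge\log 3m}{\delta}+\frac1\gamma\log\frac{K\wedge m}{\delta}.\tag{1}$$

The lower bounds assume

$$\sigma^2\le\alpha\le1/2,\qquad \gamma\le(\sigma^2\wedge\alpha^2)/64.\tag{2}$$

## 3 STAR: SHARED-THRESHOLD ADAPTIVE RISK CERTIFICATION

We describe the components and then combine them in Algorithm 1. With $C_0\ge1$ a sufficiently large absolute constant, set

$$\epsilon=\gamma/20,\quad r=\lceil21m\rceil,\quad H=\lceil C_0\delta^{-1}\log r\rceil,\quad \Gamma=rH^2,\quad \xi=\Gamma^{-2}.$$

Then $H\ge31$ and $\log(1/\xi)\le H$.

**Pieces.** The level sets of $j\mapsto\lfloor c_g(j)/\epsilon\rfloor$ split $[M]$ into at most $r$ intervals, the *pieces* of group $g$. Let $I_g(j)$ be the piece containing $j$ and $a_g(j)$ its left endpoint. Since $\mu_g$ varies by at most $\epsilon$ on a piece, the step function

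$$f_g(j)=\frac{\mu_g(a_g(j))+\gamma}{\epsilon}-1$$

satisfies, whenever $j^\star\ge1$,

$$f_g(j^\star)\le0,\qquad f_g(j)\le8\ \Longrightarrow\ \mu_g(j)\le-\gamma/2.\tag{3}$$

Nestedness allows a whole curve to be estimated at the price of one point.

**Lemma 1.** *Let $A_1\le\dots\le A_n$ be indicators and suppose $\mathbb E[D^2A_n]\le w$. For $a>0$ and $v\ge1$, at most $C(1+w/a^2)v$ samples suffice to estimate all $\mathbb E[DA_j]$ within $a$, simultaneously with probability at least $1-e^{-v}$.*

All estimates of $f_g$ are taken to be constant on pieces.

**Sweeps.** A *sweep* moves a pointer downward from $M$. It uses fresh, independent estimates of each $f_g$ at *stages* $i=0,1,\dots$. Stage $i$ has uniform error at most $2^{-i}$, except with probability $\xi^{i+1}$. Its labels are bought when it is first inspected, and the estimate is then stored. Stage $i$ *objects* to $j$ if its estimate at $j$ exceeds $3\cdot2^{-i}$.

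The evidence required to discard an interval depends on how far the pointer would move. Order the pieces of all groups by left endpoint, breaking ties by group. Let $\operatorname{rank}_g(j)$ count the pieces that come no earlier than $I_g(j)$ and have left endpoint at most $j$.

Each group holds $t_g\ge0$ *tokens* and is *open* if $t_g\ge1$. To *probe* an open group at $j$, inspect in order the stages

$$\lfloor\log_8t_g\rfloor,\ \dots,\ \max\{\lfloor\log_8t_g\rfloor,\lfloor\log_\Gamma\operatorname{rank}_g(j)\rfloor\}.$$

The probe *passes* at the first stage that does not object. If all these stages object, it *fails* and the pointer jumps to $a_g(j)-1$. An index *clears* if all open groups pass there.

**Classes and sampling weights.** A curve can have $r$ pieces, but far fewer classes describe where it might be unsafe. Call a partition of $[M]$ *sound* for $g$ if $f_g(j)>6$ implies $f_g(j')>4$ for every $j'$ in the class of $j$.

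**Lemma 2.** *On a $\sigma$-accurate instance and for any integer $v\ge1$, at most $C(\kappa+v/\gamma)$ labels from group $g$ produce a partition that is sound with probability at least $1-6v^2e^{-v}$. Its expected number of classes is at most $36v^3$.*

The next lemma is the optimality condition for a log-optimal portfolio (Cover & Thomas, 2006).

**Lemma 3.** *For any list of $N$ nonempty subsets of a finite set $J$, there is a distribution $\rho$ on $J$ such that $\sum_{S\ni j}1/\rho(S)\le N$ for every $j\in J$.*

Applying Lemma 3 to all pieces gives $\rho_0$ on $[M]$. Applying it to the nonempty intersections of at most $KH^4$ classes with a set $J_1$ gives $\rho_1$ on $J_1$. With $S_g(j)$ the class of $j$ in group $g$, define

$$q^0_g(j)=\frac1{Kr\,\rho_0(I_g(j))},\qquad q^1_g(j)=\frac1{KH^4\rho_1(S_g(j)\cap J_1)}\quad(j\in J_1).\tag{4}$$

For each $j$, both weights sum to at most one over $g$.

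**Verification by betting.** Given a candidate $j$, treat the groups one after another with fresh labels. Each group starts with capital one. Each of its labels multiplies that capital by

$$1-\beta\,(DA_j+\nu_g(j)),\qquad\beta=\frac{\gamma}{16(\sigma^2+\gamma)}.$$

Move to the next group when the capital reaches $1/\delta$. Certify $j$ if all groups finish within $\lceil64\kappa(K+1)\log(2/\delta)\rceil$ labels in total, and abstain otherwise.

---

**Algorithm 1** STAR

If $K<H^2$, estimate every $f_g$ within $1$, with failure probability $\delta/(2K)$ each. Take as candidate the largest index at which all estimates are at most $1$, and go to step 5.

1. **Thin.** Give each group one token independently with probability $H^{-2}$. Run a sweep over $[M]$, moving down by one whenever an index clears. Let $J_1$ be the set of indices that cleared.
2. **Classify.** Apply Lemma 2 to every group with $v=\lceil8\log((K\wedge r)H)\rceil$. Abstain if there are more than $KH^4$ classes in total. Compute the weights (4).
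3. **Screen.** Reset all tokens to zero. Estimate every $f_g$ afresh within $1$, with failure probability $H^{-10}$ each. Group $g$ *flags* $j\in J_1$ if its estimate at $j$ exceeds $7$. Obtain $J_2$ from $J_1$ by removing each $j$ flagged by a group with $q^1_g(j)\ge H^{-9}$. Give one token to each group that flags some $j$ with $q^1_g(j)<H^{-9}$.
4. **Search.** Start a new sweep that skips indices outside $J_2$. For $t=1,\dots,T=\lceil K/H^2\rceil$:
   - Continue the sweep until the current index clears, and call it $j_t$. Leave the pointer there.
   - Give one token to a random group, choosing $g$ with probability $(q^0_g(j_t)+q^1_g(j_t))/2$ and no group with the remaining probability.

   The candidate is $j_t$ for a uniformly random $t\in[T]$.
5. **Verify** the candidate.

Abstain if no candidate is produced, or if either sweep would exceed $K\kappa$ labels.

---

## 4 THEORY

### 4.1 VALIDITY

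**Theorem 1** (Validity). *Algorithm 1 is valid on every instance, whether or not that instance is $\sigma$-accurate.*

Only the last step is used in the proof (Appendix A.2). A poor imputer can cause abstention but cannot invalidate a certificate.

### 4.2 LABEL COMPLEXITY OF A SHARED THRESHOLD

**Theorem 2** (Upper bound). *For every design, Algorithm 1 is powerful and uses at most $CK\Psi$ labels.*

The proof never requires all $K$ curves to be estimated correctly. After thinning, each surviving index is clearly unsafe for only $O(H^3)$ groups, apart from a small exceptional set of groups. This bounds the total $\rho_1$-mass of the violations that remain to be found. Violations in exceptional groups are found through $q^0$, using the fact that a minimal cover by intervals overlaps at most twice (Appendices A.3–A.5).

**Corollary 1** (Unknown margin). *Given $\sigma$ and $\delta$, there is a sequential certifier whose reported index never decreases and, on every instance, is safe for all groups at all times with probability at least $1-\delta$. For every $\gamma\le1/2$ and every $\sigma$-accurate instance, with probability at least $1-\delta$ it reaches $j^\star$ within*

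$$CK\left[\frac{\sigma^2}{\gamma^2}\log\frac{\log(3/\gamma)}{\delta}+\frac1\gamma\log\frac1{\gamma\delta}\right]$$

*labels.*

### 4.3 LOWER BOUNDS: BOTH TERMS ARE NECESSARY

**Theorem 3** (Lower bounds). *Assume (2).*

*(a) (variance term) There is a design on which every valid, powerful shared-threshold certifier, even an active one, needs a budget of at least $cK\dfrac{\sigma^2}{\gamma^2}\log\dfrac{K\wedge\log3m}{\delta}$.*

*(b) (range term) There is a design on which every valid, powerful, passive shared-threshold certifier needs a budget of at least $\dfrac{cK}\gamma\log\dfrac{K\wedge m}{\delta}$.*

*Consequently, $B_{\rm sh}=\Theta(K\Psi)$.*

The iterated logarithm in (a) does not come from optional stopping. The margin and budget are known, and the factor disappears when $K$ is bounded. It arises because a non-monotone curve can use a grid of size $2^k$ to encode $k$ separate binary decisions, all of which must be correct.

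Part (b) limits the benefit of an accurate imputer. When $\sigma^2$ is of order $\gamma$ and $K\le m$, the cost returns to $\Theta(K\kappa\log(K/\delta))$. Rare imputation errors can then hide a violation at any location on the grid.

### 4.4 GROUP-SPECIFIC THRESHOLDS AND FIXED ALLOCATION

**Theorem 4** (When $\log K$ is needed). *Assume (2).*

*(a) For every $M\ge2$, $B_{\rm gr}=\Theta(K\kappa\log(K/\delta))$. The lower bound also holds for active certifiers.*

*(b) For every $M\ge1$, there is a design on which every valid, powerful, passive shared-threshold certifier with group sample sizes fixed in advance needs at least $cK\kappa\log(K/\delta)$ labels.*

The proof of (a) only asks the certifier to avoid full abstention in every group. It therefore applies to any objective that requires positive worst-group coverage. For group-specific thresholds, SPARC's factor $\log(KM\kappa/\delta)$ can be reduced to $\log(K/\delta)$ and no further.

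Part (b) holds even though all groups have the same law in the instance to be certified. Adaptive allocation can thus gain an unbounded factor among identical groups.

## 5 RELATED WORK

**Group-wise risk control.** The closest work is Anonymous (2027), from which we take the model, the centered loss and the shared-threshold variant. It builds on prediction-powered inference (Angelopoulos et al., 2023), betting tests (Waudby-Smith & Ramdas, 2024) and active anytime-valid calibration (Xu et al., 2024). Priye et al. (2026) study how groups should be merged when each reporting unit receives a share of the error budget. Cieślak & Czyżewski (2026) bound the cost of refuting that any rule in a menu is feasible for one population. Our problem is to find and certify a rule that is feasible for many populations.

**Multi-distribution learning.** Haghtalab et al. (2022) learn a randomized hypothesis from a finite class $\mathcal H$ with $O(\varepsilon^{-2}(\log|\mathcal H|+K\log(K/\delta)))$ samples. A factor $\log(K\wedge\log|\mathcal H|)$ already appears in their lower bound, for classes of large VC dimension. Theorem 3(a) obtains such a factor for thresholds. Soma et al. (2022) remove the $\log K$ for convex problems. Zhang et al. (2024) give near-optimal bounds for VC classes and show that randomized output is needed in general. Guarantees for mixtures do not settle our problem, because a mixture of thresholds can be safe in all groups while every component is unsafe in some group.

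**Computing with noisy queries.** Feige et al. (1994) showed that the AND of $K$ noisy bits needs $O(K)$ queries, whereas parity needs $\Omega(K\log K)$. Kenyon & King (1994) extended the upper bound to formulas of bounded width, and Gu et al. (2025) extended the lower bound to functions of high influence. Theorem 4 and Lemma 6 are statistical versions of classical phenomena in this area. In our upper bound, the relation between groups and thresholds is real-valued and must itself be learned. The shrinking tolerances in our probes follow the idea of median elimination (Even-Dar et al., 2006), and the thinning step follows Clarkson & Shor (1989).

## 6 DISCUSSION

In the parameter range (2), the results determine the minimax cost of both outputs of SPARC under passive sampling. Group-specific thresholds require the correction over groups. A shared threshold admits a cost per group that depends only on the margin, imputation error and confidence level.

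The bounds are worst-case and assume known input distributions. We have not optimized constants or run experiments, and STAR departs from uniform estimation only when $K\ge H^2$. We leave open the cost with finite unlabeled pools and whether active queries can remove the logarithm in Theorem 3(b).

## AI USE STATEMENT

This manuscript, including its proofs, was written by an AI system. The proofs have not been formally verified.

## REFERENCES

A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 382, 2023.

A. N. Angelopoulos, S. Bates, E. J. Candès, M. I. Jordan, and L. Lei. Learn then test: Calibrating predictive algorithms to achieve risk control. *Annals of Applied Statistics*, 19(2), 2025.

Anonymous. Label-efficient group risk control for selective prediction. Under review at ICLR, 2027.

R. L. Berger. Multiparameter hypothesis testing and acceptance sampling. *Technometrics*, 24(4), 1982.

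D. Cieślak and A. Czyżewski. The price of choice in selective prediction. arXiv:2610.29067, 2026.

K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 1989.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5), 1994.

Y. Gu, X. Li, and Y. Xu. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. arXiv:2502.04632, 2025.

N. Haghtalab, M. I. Jordan, and E. Zhao. On-demand sampling: Learning optimally from multiple distributions. *NeurIPS*, 2022.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

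C. Kenyon and V. King. On Boolean decision trees with faulty nodes. *Random Structures & Algorithms*, 5(3), 1994.

P. Priye, Y. Wang, H. Ling, and M. Chaykowsky. Available guardrails: Certifying selective prediction across ML systems. arXiv:2609.22048, 2026.

T. Soma, K. Gatmiry, and S. Jegelka. Optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669, 2022.

I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *JRSS B*, 86(1), 2024.

Z. Xu, N. Karampatziakis, and P. Mineiro. Active, anytime-valid risk controlling prediction sets. *NeurIPS*, 2024.

Z. Zhang, W. Zhan, Y. Chen, S. S. Du, and J. D. Lee. Optimal multi-distribution learning. *COLT*, 2024.

## A PROOFS

Constants in the failure probabilities below do not depend on $C_0$. In A.3–A.5, the instance is $\sigma$-accurate and $j^\star\ge1$, since power is otherwise not at issue.

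### A.1 PROOFS OF LEMMAS 1–3

**Lemma 1.** Consider empirical means on a block of $N$ samples, and symmetrize with independent random signs. Given the data, sort the samples by the first index that accepts them. The signed sums are then values of one martingale. Doob's $L^2$ inequality and Jensen's inequality bound the expected uniform error by $4\sqrt{w/N}$.

For $N=\lceil256w/a^2\rceil+1$, a block has uniform error above $a$ with probability at most $1/4$. Take coordinatewise medians over an odd number of blocks, at least $8v$. By Hoeffding's inequality, a majority of the blocks is uniformly accurate with probability at least $1-e^{-v}$. □

**Lemma 2.** Number the pieces of $g$ by $k=1,\dots,n$. Write $A^{(k)}$ and $f(k)$ for the indicator and the value of $f_g$ at the left endpoint of piece $k$. Put $\omega_0=0$, $\omega_k=\mathbb E_g[D^2A^{(k)}]$ and $w=\sigma^2/v+\gamma\le2$.

*Cells.* Draw $N=\lceil v/w\rceil\le2v/\gamma$ labels. With probability $D^2$, each label marks the first $k$ with $A^{(k)}=1$, if there is one. This has the same law as drawing a uniform point of $(0,1]$ and marking $k$ when it falls in $(\omega_{k-1},\omega_k]$. Split $[n]$ into consecutive *cells*, starting a new cell at every marked index. Since $\sigma^2\le vw$, the expected number of cells is at most $1+N\sigma^2\le4v^2$.

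At most $v$ segments $((i-1)w,iw]$ lie in $(0,\omega_n]$, and each is missed with probability at most $e^{-v}$. Suppose none is missed. Then every cell $[a,a']$ has $\omega_{a'}-\omega_a<2w$. Otherwise $(\omega_a,\omega_{a'}]$ would contain a whole segment, and some index in $(a,a']$ would be marked.

*Estimates.* In each cell $[a,a']$, apply Lemma 1 to the indicators $A^{(k)}-A^{(a)}$ with second-moment bound $2w$. This estimates all $f(k)-f(a)$ in the cell within $1/2$, with failure probability $e^{-v}$. One fresh sample of size $C(1+w/\gamma^2)v\le C(\kappa+v/\gamma)$ serves all cells. A further $C(v+\sigma^2/\gamma^2)$ labels estimate $f$ uniformly within $v$, with failure probability $e^{-v}$.

Let $\hat f(k)$ be the coarse estimate of $f(a)$ plus the estimated increment. Except with probability $(v+4v^2+1)e^{-v}\le6v^2e^{-v}$, we have $|\hat f-f|\le v+1/2$ everywhere, and $\hat f-f$ varies by at most $1$ within each cell.

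*Classes.* Classify $k$ by its cell and by $\lfloor\hat f(k)\rfloor$ clipped to $[-v-1,v+5]$, and extend the partition from pieces to $[M]$. The expected number of classes is at most $4v^2(2v+7)\le36v^3$.

Let $f(k)>6$ and let $k'$ be in the same class. Their common clipped value is not $-v-1$. If it is $v+5$, then $f(k')\ge4.5$. Otherwise $|\hat f(k)-\hat f(k')|<1$, so $f(k')>f(k)-2>4$. □

**Lemma 3.** Let $\rho$ maximize $\sum_S\log\rho(S)$. All $\rho(S)$ are positive. The derivative toward the point mass at $j$ equals $\sum_{S\ni j}1/\rho(S)-N$, and it cannot be positive. □

### A.2 PROOF OF THEOREM 1 AND POWER OF THE VERIFICATION STEP

Condition on the candidate $j$, and write $Z=DA_j+\nu_g(j)$. Then $|Z|\le2$ and $\mathbb E_gZ=\mu_g(j)$. Since $\beta\le1/16$, all capital factors are positive.

If $j$ is unsafe, fix one group for which it is unsafe. That group's capital is a nonnegative supermartingale. By Ville's inequality it reaches $1/\delta$ with probability at most $\delta$. This proves Theorem 1. □

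Now suppose that the instance is $\sigma$-accurate and that $\mu=\mu_g(j)\le-\gamma/2$ for every $g$. Using $(1-y)^{-1}\le1+y+2y^2$ for $|y|\le1/2$,

$$\mathbb E_g(1-\beta Z)^{-1}\le1+\beta\mu+2\beta^2(\sigma^2+\mu^2)\le1-\frac{\beta|\mu|}2\le1-\frac1{64\kappa}.$$

Here we used $2\beta\sigma^2\le|\mu|/4$, $2\beta\mu^2\le|\mu|/8$ and $\beta\gamma=1/(16\kappa)$.

Let $W_n$ be the product of all capitals after $n$ labels. By induction, $\mathbb E[W_n^{-1};\text{unfinished at }n]\le e^{-n/(64\kappa)}$. No capital exceeds $2/\delta$, so

$$P(\text{unfinished at }n)\le(2/\delta)^Ke^{-n/(64\kappa)}.$$

At the prescribed budget this is at most $\delta/2$. The same arguments apply when each group has its own candidate.

### A.3 CORRECTNESS AND COST OF A SWEEP

Regard all stages as drawn in advance, and call a stage *accurate* if it meets its error bound. Let $i_g$ be the least $i$ such that all stages $i,i+1,\dots$ of group $g$ are accurate. Then

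$$P(i_g>i)\le2\xi^{i+1},\qquad\mathbb E[8^{i_g};\,i_g\ge1]\le\sum_{i\ge1}2(8\xi)^i\le32\xi.\tag{5}$$

By Lemma 1, stage $i$ costs at most $C\kappa H4^i(i+1)\le C\kappa H8^i$ labels.

**Lemma 4.** *For any rule that adds tokens during a sweep:*

*(a) With probability at least $1-4/\Gamma$, no probe fails at a pair $(g,j)$ with $a_g(j)\le j^\star\le j$.*

*(b) If $t_g\ge8^{i_g}$ and $f_g(j)>4$, the probe of $g$ at $j$ fails.*

*(c) With $t_g$ the final token counts, the sweep uses at most*

$$C\kappa H\Big[\sum_gt_g+\sum_g8^{i_g}\mathbf 1\{i_g\ge1\}+8K/H^2\Big]$$

*labels.*

*Proof.* An accurate stage does not object where $f_g\le0$, and it objects where $f_g>4$. The second fact gives (b).

For (a), such a pair has $f_g(j)=f_g(j^\star)\le0$ and $\operatorname{rank}_g(j)\ge\operatorname{rank}_g(j^\star)$. The last stage inspected is therefore inaccurate, so $i_g>\lfloor\log_\Gamma\operatorname{rank}_g(j^\star)\rfloor$. The ranks at $j^\star$ are distinct positive integers. By (5), the probability that this happens for some $g$ is at most $\sum_{i\ge0}\Gamma^{i+1}\cdot2\xi^{i+1}\le4/\Gamma$.

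For (c), let $h$ be the highest stage inspected in group $g$. The group costs at most $C\kappa H8^h$ labels. Consider a probe that inspects stage $h$. There are three cases.

- The probe starts at $h$. Then $8^h\le t_g$.
- It starts below $h$ and passes at $h$. Then stage $h-1$ objects and stage $h$ does not. If both were accurate, the first fact would give $f_g(j)>4\cdot2^{-h}$ and the second $f_g(j)\le4\cdot2^{-h}$. Hence $1\le h\le i_g$.
- It starts below $h$ and fails. Then $h\ge1$ and $\Gamma^h\le\operatorname{rank}_g(j)$, so $8^h\le(8/\Gamma)\operatorname{rank}_g(j)$.

The ranges $[a_g(j),j]$ of failed probes are disjoint, and each rank counts only pieces whose left endpoints lie in its range. These ranks therefore sum to at most $Kr$. Since $Kr/\Gamma=K/H^2$, part (c) follows. □

### A.4 THINNING

Call a piece of group $g$ *hot* if $f_g>4$ on it. Let $d=4H^3$. A hot piece $I$ is *crowded* if some $j\in I\cap J_1$ lies in at least $2d$ hot pieces that each contain an endpoint of $I$. A group is crowded if it has a crowded piece.

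**Lemma 5.** *Each group is crowded with probability at most $\xi$. Every $j\in J_1$ has $f_g(j)>4$ for fewer than $2d$ uncrowded groups.*

*Proof.* Call a group *faithful* if it receives a token in step 1 and has $i_g=0$ in that sweep. Groups are faithful independently, each with probability at least $1/(2H^2)$. By Lemma 4(b), hot pieces of faithful groups do not meet $J_1$.

Fix a hot piece $I$. Suppose that some $j\in I\cap J_1$ lies in $d$ hot pieces containing the left endpoint of $I$. Among all hot pieces containing that endpoint, fix the $d$ that extend farthest to the right. This choice is deterministic, and all $d$ of them contain $j$. They belong to distinct groups, none of which can be faithful. This has probability at most $(1-1/(2H^2))^d\le e^{-2H}\le\xi^2$. The right endpoint is symmetric. A union bound over the pieces of one group gives $2r\xi^2\le\xi$.

For the second claim, take a shortest piece $I$ among the hot pieces of uncrowded groups that contain $j$. Each of these pieces meets $I$ and is at least as long, so it contains an endpoint of $I$. Since $I$ is not crowded, there are fewer than $2d$ of them. □

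### A.5 PROOF OF THEOREM 2

**Few groups.** Suppose $K<H^2$. With probability at least $1-\delta/2$, all estimates are accurate. The candidate is then at least $j^\star$ and has $f_g\le2$ for all $g$. Equation (3) and A.2 give power. The cost is $CK\kappa\log(K/\delta)$, which is at most $CK\Psi$ because $K<H^2$.

**Budget for many groups.** Suppose from now on that $K\ge H^2$. The two sweeps cost at most $2K\kappa$. Step 2 costs $CK(\kappa+v/\gamma)$, step 3 costs $CK\kappa\log H$, and step 5 costs $CK\kappa\log(1/\delta)$. Since $K\ge\log3m$, the total is at most $CK\Psi$ on every instance.

To prove power, we analyze the sweeps without their label caps and bound the probability of reaching a cap separately.

**Regular groups.** Put $x=(K\wedge r)H\ge31$. Our choice of $v$ satisfies $v\le x$ and $v\le5H$. Each partition is therefore unsound with probability at most $6v^2e^{-v}\le x^{-4}$, and its expected size is at most $CH^3$.

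Let $E$ be the event that $j^\star\in J_1$, that there are at most $KH^4$ classes, and, if $K<r$, that all partitions are sound. Lemma 4(a), Markov's inequality and a union bound give $P(E^c)\le C/H$.

Call a group *regular* if it is uncrowded and its partition is sound. When $K\ge r$, we have $x^{-4}\le\xi$. Thus, for either range of $K$,

$$P(E\cap\{g\text{ is irregular}\})\le2\xi.\tag{6}$$

Work on $E$, and put $z_g=\rho_1\{j\in J_1:f_g(j)>4\}$. Integrating Lemma 5 against $\rho_1$ gives

$$\sum_{g\text{ regular}}z_g\le8H^3.\tag{7}$$

Soundness gives

$$q^1_g(j)\ge\frac1{KH^4z_g}\qquad\text{for regular }g\text{ and }j\in J_1\text{ with }f_g(j)>6.\tag{8}$$

**The target survives.** At most $H^9$ groups have $q^1_g(j^\star)\ge H^{-9}$. Each flags $j^\star$ with conditional probability at most $H^{-10}$. Step 3 therefore removes $j^\star$ with probability at most $1/H$. By Lemma 4(a), except with further probability $4/\Gamma$, the search completes all $T$ rounds and every $j_t$ is at least $j^\star$.

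**The caps are rarely reached.** A group receives a token in step 3 only if it is irregular, its screening estimate is inaccurate, or $z_g>H^5/K$. The last alternative follows from (8), because an accurate flag implies $f_g(j)>6$. By (6) and (7), the expected number of these tokens on $E$ is at most

$$2\xi K+KH^{-10}+8K/H^2.$$

Step 4 adds at most $T\le2K/H^2$ tokens, and step 1 uses $K/H^2$ in expectation. By Lemma 4(c) and (5), each sweep has expected cost at most $CK\kappa/H$ on $E$. The probability of reaching a cap is thus at most $C/H$.

**Few search rounds have an unsuitable index.** Call $j$ *bad* if $\max_gf_g(j)>8$. Fix an inclusion-minimal family $\mathcal W$ of pieces that covers the bad indices, where each piece has $f_g>8$ for its own group. Among three intervals with a common point, one lies in the union of the other two. Every index therefore lies in at most two members of $\mathcal W$, and

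$$\sum_{I\in\mathcal W}\rho_0(I)\le2.\tag{9}$$

Both $\mathcal W$ and $\rho_0$ are deterministic.

Condition on steps 1–3 and on all stages of the second sweep, to which $i_g$ now refers. Only the token draws remain random. Assign each round with bad $j_t$ to a piece $I\in\mathcal W$ containing $j_t$, and let $g$ be the group of $I$. Since $j_t$ cleared, Lemma 4(b) shows that $t_g<8^{i_g}$ in that round.

*Case 1: $g$ is irregular or $i_g\ge1$.* Each round assigned to $I$ gives $g$ a token with conditional probability at least $1/(2Kr\rho_0(I))$. These rounds give it at most $8^{i_g}$ tokens in total. Their expected number is therefore at most $2Kr\rho_0(I)8^{i_g}$. Remove the conditioning and use (5), (6) and (9). On $E$, the expected number of rounds in this case is at most

$$2Kr\cdot2\cdot34\xi\le136K/H^4.$$

*Case 2: $g$ is regular and $i_g=0$.* Then $t_g=0$, so $g$ received no token in step 3. Since $j_t\in J_2$, the group did not flag $j_t$. But $f_g(j_t)>8$, so its screening estimate was inaccurate.

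By (8), each such round gives $g$ a token with conditional probability at least $1/(2KH^4z_g)$. After one token, no further such round occurs for $g$. Their expected number is therefore at most $2KH^4z_g$. The screening labels are independent of steps 1–2. By (7), the expected number of rounds in this case on $E$ is at most

$$2KH^4\cdot H^{-10}\cdot8H^3=16K/H^3.$$

Since $T\ge K/H^2$, the probability that $E$ occurs and a uniformly chosen round is bad is at most $C/H$.

**Conclusion.** Except with probability $C/H$, step 4 returns a candidate $j\ge j^\star$ with $\max_gf_g(j)\le8$. Choose $C_0$ so that $C/H\le\delta/2$. By (3) and A.2, verification then fails with probability at most $\delta/2$. □

### A.6 PROOF OF COROLLARY 1

For $k=1,2,\dots$, run Algorithm 1 on fresh labels with margin $2^{-k}$ and error probability $\delta/(k(k+1))$. Report the largest index certified so far. A union bound gives validity at all times.

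Run $k=\lceil\log_2(1/\gamma)\rceil$ returns an index at least $j^\star$ with probability at least $1-\delta$. Run $i$ costs at most $CK[\sigma^24^i\log(i/\delta)+2^i(i+\log(1/\delta))]$. Summing over $i\le k$ gives the stated bound. □

### A.7 A DESIGN FOR THE VARIANCE LOWER BOUNDS

We use the divergence decomposition for adaptive sampling: the KL divergence between two transcript laws is the expected sum of the per-label divergences under the first law (Kaufmann et al., 2016, Lemma 1). We write $\operatorname{kl}$ for the Bernoulli divergence.

Assume (2) and put $M'=\lfloor\sqrt m\rfloor$. Our designs use $n\le M$ score *levels*, where $n\le M'$ or $n=2$. In both cases $n\gamma\le\alpha/8$. Threshold $j$ accepts levels $1,\dots,j\wedge n$, and we identify all indices $j\ge n$ with level $n$.

Choose values $h_g(j)\in\{-\gamma,-3\gamma\}$ for $j\in[n]$, and set $h_g(0)=0$ and $p=\sigma^2$. In the *null* instance, group $g$ has the following inputs.

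| Inputs | Levels | Mass of each | Loss |
|---|---|---|---|
| Two *core* inputs | $1$ and $2\wedge n$ | $1/8$ | Bernoulli($p$) |
| Two balancing inputs | $1$ and $2\wedge n$ | $1/8$ | $2\alpha-p$ |
| One input for each $j\in[n]$ | $j$ | $1/(2n)$ | $\alpha+2n(h_g(j)-h_g(j-1))$ |

All losses lie in $[0,1]$, and the imputer equals the null conditional mean. Each core input cancels with its balancing input, so $\mu_g=h_g$.

To *raise* or *lower* a core input, change its Bernoulli parameter to $p'=p\pm16\gamma\in[3p/4,5p/4]$. This shifts $\mu_g$ by $\pm2\gamma$ from that input's level onward. All resulting instances are $\sigma$-accurate, since $\mathbb E_gD^2\le(5p/4+p^2)/4\le p$. Both $p(1-p)$ and $p'(1-p')$ are at least $9p/32$. Hence, at any input, the KL and $\chi^2$ divergences between the null and modified labels are at most

$$\iota=1000\gamma^2/\sigma^2$$

in either direction.

**The confidence term.** Take $n=1$ and $h_g=-\gamma$. Under the null, the certifier certifies all groups with probability at least $1-\delta$. If one core input of group $g$ is raised, it does so with probability at most $\delta$. With $N_g$ the number of labels from $g$, it follows that

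$$\iota\,\mathbb E_{\rm null}N_g\ge\operatorname{kl}(1-\delta,\delta)\ge\tfrac12\log(1/\delta).$$

Summing over groups gives

$$B\ge cK(\sigma^2/\gamma^2)\log(1/\delta).\tag{10}$$

This holds for shared and group-specific certifiers, including active ones.

**Several simultaneous decisions.** Consider $k$ disjoint sets of groups, called *panels*. Each panel has two *sides*, and each side is a list of $b$ *defects*. A defect raises or lowers core inputs in one group of the panel. Defects on the same side concern distinct groups. Independently, each panel is null with probability $1/2$ and otherwise receives one of its $2b$ defects uniformly at random.

**Lemma 6.** *Suppose an active procedure with budget $B$ names one side of every panel. Suppose that, with probability at least $0.8$, no named side contains the realized defect of its panel. If $k$ exceeds an absolute constant, then $B\ge c\,bk\log k/\iota$.*

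*Proof.* Include the procedure's randomness in the transcript. Let $Y_{i,s}$ be the average, over the defects on side $s$ of panel $i$, of the likelihood ratio against the null. The likelihood factors over panels, so the panels remain independent under the posterior. If side $s$ is named, the posterior error probability for panel $i$ is

$$e_i=\frac{Y_{i,s}}{2+Y_{i,0}+Y_{i,1}}.$$

Whichever side is named,

$$\log(1/e_i)\le2\log(2+Y_{i,0}+Y_{i,1})-\log Y_{i,0}-\log Y_{i,1}.$$

Condition on panel $i$ being null. Each likelihood ratio then has mean one, so the first term has expectation at most $2\log4$. Let $N_i$ count the labels from panel $i$. Jensen's inequality and the divergence decomposition give

$$\mathbb E[-\log Y_{i,s}\mid i\text{ null}]\le(\iota/b)\,\mathbb E[N_i\mid i\text{ null}].$$

Writing $\mathcal N$ for the set of null panels and summing,

$$\mathbb E\sum_{i\in\mathcal N}\log(1/e_i)\le k\log4+2\iota B/b.\tag{11}$$

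The success probability is $\mathbb E\prod_i(1-e_i)\le\mathbb E\exp(-\sum_ie_i)$. Since it is at least $0.8$, we have $P(\sum_ie_i\le1)\ge0.68$. Also $P(|\mathcal N|\ge k/2)\ge1/2$. Both events hold with probability at least $1/6$, and on their intersection Jensen's inequality gives

$$\sum_{i\in\mathcal N}\log(1/e_i)\ge|\mathcal N|\log|\mathcal N|\ge(k/2)\log(k/2).$$

The sum is always nonnegative. Thus the left side of (11) is at least $(k/12)\log(k/2)$, which proves the lemma. □

### A.8 PROOF OF THEOREM 3

**(a) Variance term.** Let $k=\lfloor K/2\rfloor\wedge\lfloor\log_2M'\rfloor$. If $k$ is below the constant of Lemma 6, then $K\wedge\log3m$ is bounded and (10) suffices.

Otherwise, use $n=2^k$ levels, identified with the strings in $\{0,1\}^k$. Put $b=\lfloor K/(2k)\rfloor$, so that $bk\ge K/4$. Form $k$ panels with $b$ groups on each side. For a group $g$ on side $s$ of panel $i$, set

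$$h_g(j)=\begin{cases}-\gamma,&\text{if bit }i\text{ of }j\text{ equals }s,\\-3\gamma,&\text{otherwise.}\end{cases}$$

The defect associated with $g$ raises its first core input. Unused groups have $h_g\equiv-\gamma$.

Each level names one side of every panel. It is unsafe if a named side contains a defect, and otherwise it has margin $\gamma$ for all groups. Each panel has at most one defect, so $j^\star\ge1$ in every instance. A valid, powerful certifier therefore returns a safe nonzero level with probability at least $1-2\delta\ge0.8$.

Lemma 6 gives $B\ge cK(\sigma^2/\gamma^2)\log k$. Since $k\ge c(K\wedge\log3m)$, the larger of this bound and (10) proves (a).

**(b) Range term.** Let $k=\lfloor K/2\rfloor\wedge M'$. If $k<2$, then $K\wedge m$ is bounded and (10) suffices, because $\sigma^2\ge\gamma$.

Otherwise, use $k$ levels. In every group, level $j$ contains an input $y_j^0$ of mass $(1-\alpha)/k$ with loss $0$, and an input $y_j^1$ of mass $\alpha/k$ with loss $1$. At level one, move mass $\gamma$ from $y_1^1$ to $y_1^0$. The imputer equals these losses. In this base instance, $\mu_g\equiv-\gamma$.

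A *bump at $j$* in one group randomly flips the loss at $y_j^0$ and, if $j<k$, at $y_{j+1}^1$. At each of these inputs, the flip probability is $2\gamma$ divided by its mass. This probability is at most $1/4$, since $k\gamma\le\alpha/8$. The bump changes $\mu_g(j)$ to $\gamma$ and leaves all other levels unchanged. The group then has $\mathbb E_gD^2\le4\gamma\le\sigma^2$. Since $-\log(1-q)\le2q$ for $q\le1/4$, the divergence of a passive observation from the base law to the bumped law is at most $8\gamma$.

Draw a uniformly random injection $\phi:[k]\to[K]$. Under $Q$, group $\phi(j)$ has a bump at $j$ for every $j$. Under $Q_j$, the bump at $j$ is omitted. Regard both as joint laws of $\phi$ and the transcript.

Under $Q$, every level is unsafe. By validity, some level $j$ is returned with $Q$-probability at most $\delta/k$. Under $Q_j$, that level is the only safe one and has margin $\gamma$, so it is returned with probability at least $0.8$.

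Under $Q_j$, given the other values of $\phi$, the group $\phi(j)$ is uniform over $K-k+1\ge K/2$ groups and independent of the transcript. It therefore receives at most $2B/K$ labels in expectation. The divergence decomposition and data processing give

$$\frac{16\gamma B}K\ge\operatorname{KL}(Q_j\,\|\,Q)\ge0.8\log\frac k\delta-\log2\ge\frac12\log\frac k\delta.$$

Since $\log k\ge c\log(K\wedge m)$, this proves (b). Together with (a) and Theorems 1–2, it gives $B_{\rm sh}=\Theta(K\Psi)$. □

### A.9 PROOF OF THEOREM 4

Under (2), $\sigma^2/\gamma^2\le\kappa\le2\sigma^2/\gamma^2$.

**(a)** For the upper bound, estimate every $f_g$ within $1$, with failure probability $\delta/(2K)$ each. In each group, take the largest index whose estimate is at most $1$, or abstain if there is none. Verify the selected indices as in A.2. This certifier is valid and powerful, and it uses $CK\kappa\log(K/\delta)$ labels.

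For the lower bound, use A.7 with $n=2$ and $h_g\equiv-\gamma$. Each group is a panel with $b=1$, and its two sides are the two levels. One defect raises the first core input and lowers the second, giving $\mu_g=(\gamma,-\gamma)$. The other raises only the second, giving $\mu_g=(-\gamma,\gamma)$.

Every group always has a level with margin $\gamma$. The certifier must therefore name a safe level in every group with probability at least $0.8$. Lemma 6 with $k=K$, combined with (10), proves the bound.

**(b)** Use A.7 with $n=1$ and $h_g=-\gamma$, and let $P$ be the null law of the data. A fixed set $S$ of at least $K/2$ groups receives at most $2B/K$ labels each. Let $Q$ raise one core input in a uniformly random group of $S$.

The likelihood ratios of different groups are independent under $P$ and have mean one. Hence

$$\chi^2(Q\,\|\,P)\le\frac{(1+\iota)^{2B/K}}{|S|}\le\frac2K\,e^{2\iota B/K}.$$

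Validity and power imply $\operatorname{TV}(P,Q)\ge0.8$, so $\chi^2(Q\,\|\,P)\ge4\operatorname{TV}(P,Q)^2\ge2$. Thus $B\ge K\log K/(2\iota)$. Combining this with (10) completes the proof. □
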